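# Sharp Adaptive Estimation of a Function Together with Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function from a Sobolev class of unknown smoothness and radius is observed in Gaussian white noise on $\mathbf R^d$. Sharp adaptive estimators are known for each of its derivatives at a point. We ask whether one estimated function can deliver all of them by differentiation. For losses of power $p\ge1$ it cannot, and we find the exact price. Among all estimators whose derivatives up to order $m$ attain the adaptive rates, we determine the smallest constant for every derivative, and we construct one estimator attaining all these constants. The constant for the function itself changes form at $pm=d$. Above this value it requires a non-local estimator and can depend on the negative lobe of the optimal recovery kernel. No estimator serves all orders $m$. For $p<1$, randomization removes the price.

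Mathematics Subject Classifications: 62G05, 62G20

Key Words: Adaptive estimation, Estimation of derivatives, Exact constants, Gaussian white noise, Optimal recovery, Plug-in property.

Short title: Sharp Adaptation and Differentiation

## 1 Introduction

An estimated curve is often used for its slope and curvature as well as for its values. It is then desirable that the derivatives of the estimator be good estimators of the derivatives. We study this requirement for the observations

$$dY_\varepsilon(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbf R^d, \tag{1}$$

where $W$ is a Brownian sheet, $\varepsilon\to0$, and the smoothness of $f$ is unknown.

Much of the literature indicates that the requirement costs nothing. On a known Hilbert ball, one regularized estimator is linear minimax for all bounded linear functionals [Li (1982)]. Optimal rates for differentiated estimators are obtained by Yoo and Ghosal (2016), Liu and Li (2023), and Hou and Li (2026). Cai (2002) shows that a differentiated block thresholding estimator attains the adaptive rate at a point. A general notion of plug-in estimation is due to Bickel and Ritov (2003). A conflict of another kind, between global and local risks, is studied by Cai, Low and Zhao (2007).

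Exact constants of pointwise adaptation are known for one functional at a time: see Lepski and Spokoiny (1997) (Hölder classes), Tsybakov (1998) (Sobolev classes) and Butucea (2001) (densities). Our starting point is Klemelä and Tsybakov (2001). They show that the adaptive risk for a derivative of order $r$ equals the error of optimal recovery at an effective noise level, whose square is proportional to $2r+d$. They also observe that their procedure, applied at every point, gives an estimator of the whole function.

Can such an estimator be differentiated without loss? The dependence of the effective noise level on $r$ suggests an obstacle. Consider a bump whose $L_2$-norm lies between the levels for the orders $0$ and $m$. A sharp estimator of $f$ has to react to it, while an adaptive estimator of the $m$th derivatives has to ignore it. One may therefore guess that the larger level must be used throughout. For the estimation of $f$, this amounts to dividing the sample size $\varepsilon^{-2}$ by $1+2m/d$.

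We show that, for losses of power $p\ge1$, the guess is correct if and only if $pm\le d$. If $pm>d$, it is better to answer a doubtful bump by shifting the estimate by a constant over a region much wider than the bump. This reduces the maximal error and hardly affects the derivatives. We find the exact constants in both cases. For example, for $d=1$ and quadratic loss, requiring an adaptive first derivative costs exactly one half of the sample, whereas the guess gives two thirds. To our knowledge, neither the incompatibility nor these constants have been noted before.

## 2 Assumptions and preliminaries

Write $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. For $s>0$ put $\beta=s+d/2$ and $a=s/(2s+d)$. For $\nu=(s,L)$ define

$$\rho_s^2(g)=(2\pi)^{-d}\int|\xi|^{2\beta}|\hat g(\xi)|^2d\xi,\qquad \mathcal F_\nu=\{g\in L_2(\mathbf R^d):\rho_s(g)\le L\}.$$

Unless stated otherwise, $p\ge1$, $m\ge1$ is an integer, $m<s_*<s^*<\infty$ and $0<L_*<L^*<\infty$. We set

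$$B=[s_*,s^*)\times[L_*,L^*],\qquad B_q=[s_*,q]\times[L_*,L^*],\qquad \beta^*=s^*+d/2.$$

The letter $\alpha$ denotes a multi-index and $r=|\alpha|$ its order.

For $s>r$, the modulus of continuity of $g\mapsto D^\alpha g(0)$ is

$$\omega_{\nu,\alpha}(\delta)=\sup\{|D^\alpha g(0)|:g\in\mathcal F_\nu,\ \|g\|_2\le\delta\}=C_{s,\alpha}L^{(2r+d)/(2s+d)}\delta^{(s-r)/\beta}. \tag{2}$$

The constant $C_{s,\alpha}$ is positive and continuous in $s$. It is given explicitly in Proposition 1 of Klemelä and Tsybakov (2001). Put

$$\Lambda=\log\frac1\varepsilon,\qquad \ell=\Big(\frac1\beta-\frac1{\beta^*}\Big)\Lambda,\qquad \lambda_r=p(2r+d),\qquad h_\nu=(\varepsilon\sqrt\ell)^{1/\beta},$$

$$\psi_{\nu,\alpha}=\omega_{\nu,\alpha}\big(\varepsilon\sqrt{\lambda_r\ell}\big)=h_\nu^{s-r}\,\omega_{\nu,\alpha}\big(\sqrt{\lambda_r}\big). \tag{3}$$

This is the sharp normalization for $D^\alpha f(0)$ estimated on its own. Indeed, let $p>0$ and $s_*>(s^*-r-d)/2$. Theorem 1 and Proposition 2 of the same paper give an estimator whose maximal $p$th power risk is at most $(1+o(1))\psi_{\nu,\alpha}^p$ uniformly on every $B_q$, $q<s^*$. They also show that the factor 1 cannot be reduced. We do not need this restriction on $s_*$ in our proofs.

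An *estimator* is a measurable, possibly randomized, function $f_\varepsilon$ of the observations with values in $C^m(\mathbf R^d)$. Its normalized risks are

$$\mathcal R_{\varepsilon,\nu,\alpha}(f_\varepsilon)=\psi_{\nu,\alpha}^{-1}\sup_{x}\sup_{f\in\mathcal F_\nu}\big(E_f|D^\alpha f_\varepsilon(x)-D^\alpha f(x)|^p\big)^{1/p}. \tag{4}$$

The classes are translation invariant, so the supremum over $x$ costs nothing if the derivatives are estimated separately. Without it our question would be trivial, since separate estimates at one point can be assembled into a Taylor polynomial.

We call $f_\varepsilon$ *rate adaptive of order $m$* if $\limsup_{\varepsilon\to0}\mathcal R_{\varepsilon,\nu,\alpha}(f_\varepsilon)<\infty$ for all $\nu\in B$ and $|\alpha|\le m$.

Up to scaling, the optimal recovery kernel for $f(0)$ is

$$\tilde K_s(x)=(2\pi)^{-d}\int\frac{e^{ix\cdot\xi}}{1+|\xi|^{2\beta}}\,d\xi .$$

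Put $k_s=\tilde K_s/\tilde K_s(0)$ and

$$\tau_s=\Big(\frac{1-\inf_xk_s(x)}2\Big)^{1/2}. \tag{5}$$

Since $k_s$ is the characteristic function of a probability density, $2^{-1/2}\le\tau_s<1$. This density depends continuously on $s$ in $L_1$. Hence $k_s(x)\to0$ as $|x|\to\infty$, uniformly in $s\in[s_*,s^*]$.

## 3 Results

Our estimator works on overlapping frequency bands. In each band it compares local energies with thresholds, as in the block rules of Hall, Kerkyacharian and Picard (1998) and Cai (1999). It then selects the largest window that passes the comparison, in the spirit of Lepski (1990). The selected window is used to compute a midrange.

Choose integers $J=J_\varepsilon\to\infty$ with $M=2^J\le\log\Lambda$, and put $\theta=\Lambda^{1/4}$. Every fixed power of $M$ is then $o(\theta)$. Let $\hat K$ be smooth, radial and nonincreasing, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Define

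$$h_j=2^{-j}\varepsilon^{1/\beta^*},\qquad K_j=h_j^{-d}K(\cdot/h_j),\qquad \Psi_j=K_j-K_{j-J}.$$

Then $0\le\hat\Psi_j\le1$, and $\hat\Psi_j$ is supported in $1/(Mh_j)\le|\xi|\le2/h_j$. The filtered observations are

$$Y_j=\Psi_j*dY_\varepsilon=f_j+\varepsilon Z_j,\qquad f_j=\Psi_j*f,\quad Z_j=\Psi_j*dW,$$

for $1\le j\le n=\lceil2\Lambda/(d\log2)\rceil$.

Fix $j$. We suppress the dependence on $j$ in the notation that follows. Put

$$h=h_j,\qquad R=M^4h,\qquad H_i=2^iR,\qquad t_i=i\log2\qquad(0\le i\le j).$$

Let $S(x,H)$ be the open ball with centre $x$ and radius $H$. Let $\eta$ be a smooth probability density supported in $S(0,1)$, and put $\eta_i=H_i^{-d}\eta(\cdot/H_i)$. Define the windows

$$\chi_z(x)=\Big|\hat\eta\Big(\frac{x-z}{2R}\Big)\Big|^2,\qquad \chi_{z,z'}=1-(1-\chi_z)(1-\chi_{z'}).$$

They take values in $[0,1]$ and equal 1 at the points named in the subscript. The thresholds are given by

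$$\bar\lambda=\min\{\lambda_m,(p+2)d\},\qquad u_i^2=\lambda_m(t_j-t_i)+\bar\lambda t_i,\qquad v^2=\max\{\lambda_m,2\bar\lambda\}\,t_j. \tag{6}$$

Note that $\lambda_m-\bar\lambda=2(pm-d)_+$, so $u_i$ is nonincreasing in $i$.

Call a set *$i$-quiet* if $\|\chi_zY_j\|_2\le\varepsilon u_i$ and $\|\chi_{z,z'}Y_j\|_2\le\varepsilon v$ for all its points $z,z'$. Let $\Omega_i$ be the set of $x$ for which $S(x,4H_i)$ is $i$-quiet, and put

$$\phi_i=\eta_i*I_{\Omega_i},\qquad \pi_i=\phi_i-\phi_{i+1}.$$

Call a point $z$ *$i$-visible* if $\|\chi_zY_j\|_2>\varepsilon(\sqrt{2dt_i}+2\theta)$, and put

$$V_i(x)=\{0\}\cup\{Y_j(z):z\in S(x,H_i),\ z\text{ is $i$-visible}\}.$$

Let $\mu_i(x)$ be the midrange $(\sup V_i(x)+\inf V_i(x))/2$, truncated at the levels $\pm\gamma_i\sup|V_i(x)|$, where

$$\gamma_i=\Big(1-\max\Big\{\Big(\frac{u_j}{u_i}\Big)^{2a_j},\ \frac1{\sqrt2}\Big(\frac{u_0}{u_i}\Big)^{2a_j}\Big\}\Big)_+,\qquad a_j=\frac12-\frac{d\log(1/h_j)}{4\Lambda}. \tag{7}$$

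With $\bar\mu_i=\eta_i*\mu_i$, the estimator of $f_j$ is

$$f_j^*=(1-\phi_0)Y_j+\sum_{i=0}^{j-1}\pi_i\bar\mu_i, \tag{8}$$

and the estimator of $f$ is

$$f^*_\varepsilon=\frac1J\sum_{j=1-J}^0K_j*dY_\varepsilon+\frac1J\sum_{j=1}^nf_j^*. \tag{9}$$

It is infinitely differentiable and does not depend on $s_*$, $L_*$ or $L^*$. If $pm\le d$, all $\gamma_i$ vanish and the sum in (8) is absent.

The exact constants are

$$\Pi_r(s)=\Big(\frac{2m+d}{2r+d}\Big)^{(s-r)/(2s+d)},\qquad 1\le r\le m, \tag{10}$$

$$\Pi_0(s)=\max\Big\{\Big(1+\min\Big\{\frac{2m}d,\frac2p\Big\}\Big)^{s/(2s+d)},\ \ \tau_s\Big(1+\frac{2m}d\Big)^{s/(2s+d)}\Big\}. \tag{11}$$

**Theorem 1** *Let $|\alpha|=r\le m$. For every $q\in(s_*,s^*)$, the estimator (9) satisfies*

$$\limsup_{\varepsilon\to0}\ \sup_{\nu\in B_q}\ \mathcal R_{\varepsilon,\nu,\alpha}(f^*_\varepsilon)/\Pi_r(s)\le1. \tag{12}$$

*Conversely, if $f_\varepsilon$ is rate adaptive of order $m$, then for every $\nu\in B$*

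$$\liminf_{\varepsilon\to0}\mathcal R_{\varepsilon,\nu,\alpha}(f_\varepsilon)\ge\Pi_r(s). \tag{13}$$

All theorems are proved in Section 7.

**Remark 1.** The bound (13) holds for each $\nu$ and $\alpha$ separately. Accepting a larger constant for one class or derivative therefore cannot improve another.

We have $\Pi_m=1$ and $\Pi_r>1$ for $r<m$, so only the highest derivatives keep their sharp constants. The proof also shows what happens if $f_\varepsilon$ is sharp adaptive for $f$ itself. Along a sequence $\varepsilon\to0$, one of its $m$th derivatives then misses the rate $\varepsilon^{(s^*-m)/\beta^*}$ by a power of $\varepsilon$, already at $f=0$.

If the sum in (8) is dropped, (12) remains true with $\Pi_0$ replaced by $(1+2m/d)^a$. For $pm>d$ this is strictly larger than $\Pi_0$. Any improvement on it forces errors of full size far from the support of the signal.

**Theorem 2** *Let $f_\varepsilon$ be rate adaptive of order $m$, and let $\limsup_{\varepsilon\to0}\mathcal R_{\varepsilon,\nu,0}(f_\varepsilon)<(1+2m/d)^a$ for some $\nu\in B$. Then there are $c>0$ and functions $g_\varepsilon\in\mathcal F_\nu$, supported within distance $O(h_\nu)$ of the origin, such that for every $T>0$*

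$$\liminf_{\varepsilon\to0}\ \psi_{\nu,0}^{-1}\sup_{|x|\ge Th_\nu}E_{g_\varepsilon}|f_\varepsilon(x)|\ge c.$$

If derivatives of all orders are required, even the rate is lost.

**Theorem 3** *Let $f_\varepsilon$ be infinitely differentiable, with $\sup_xE_0|D^\alpha f_\varepsilon(x)|^p=O(1)$ for every $\alpha$. Then for all $s>0$ and $L>0$*

$$(\varepsilon^2\Lambda)^{-a}\sup_x\sup_{f\in\mathcal F_\nu}\big(E_f|f_\varepsilon(x)-f(x)|^p\big)^{1/p}\to\infty.$$

**Remark 2.** (*Other scales.*) The upper bound uses the fact that a Sobolev function has appreciable energy at the critical frequencies in only a few places. Hölder functions lack this property, and we make no claim for them.

## 4 Other loss functions

For $p<1$ the $L_p$-size of a derivative does not control the oscillation of a function [Peetre (1975)]. As a result, the conflict disappears.

**Theorem 4** *Let $0<p<1$, and fix $\varepsilon$ and $q<s^*$. For $|\alpha|\le m$, let $T_\alpha$ be estimators of $D^\alpha f(0)$ whose risks*

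$$e_{\nu,\alpha}=\sup_{f\in\mathcal F_\nu}E_f|T_\alpha-D^\alpha f(0)|^p$$

*are bounded on $B_q$. For every $\delta>0$ there is an infinitely differentiable randomized estimator $\tilde f$ such that*

$$\sup_x\sup_{f\in\mathcal F_\nu}E_f|D^\alpha\tilde f(x)-D^\alpha f(x)|^p\le e_{\nu,\alpha}+\delta,\qquad \nu\in B_q,\ |\alpha|\le m.$$

## 5 Examples

Let $p=2$. The quantity $\Pi_0^{1/a}$ is the factor by which the sample size must grow to restore the accuracy of sharp adaptive estimation of $f$.

**1. The gradient, $d\ge2$.** Here $m=1$ and $pm\le d$, so the factor is $1+2/d$.

**2. The first derivative, $d=1$.** The function $(1+|\xi|^{2\beta})^{-1}$ is a mixture of indicators of symmetric intervals. Hence $k_s$ is a mixture of the functions $\sin(tx)/(tx)\ge-1/\pi$, and $\tau_s^2<2/3$. Since $a<1/2$, we get $\tau_s3^a<2^a$. Thus $\Pi_0=2^{s/(2s+1)}$, and the factor is 2 for every $s$.

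**3. Higher derivatives, $d=1$.** For $m\ge2$ we have $a>2/5$ and $(m+1/2)^a>\sqrt2$. Thus $\Pi_0=\tau_s(2m+1)^{s/(2s+1)}$, and the depth of the negative lobe of $\tilde K_s$ enters the constant.

## 6 Lemmas

Below, $C$ and $c$ denote positive constants that do not depend on $\varepsilon$, and $\varepsilon$ is small enough. The first lemma solves the optimal recovery problem for the oscillation of a function.

**Lemma 1** *Let $s>0$, $g\in\mathcal F_\nu$, $\|g\|_2\le\delta$ and $b=(d\delta^2/(2sL^2))^{1/(2\beta)}$. Then*

$$|g(x)-g(x')|\le\{2-2k_s((x-x')/b)\}^{1/2}\,\omega_{\nu,0}(\delta).$$

*The supremum of the left side over all such $g$ and all $x,x'$ equals $2\tau_s\omega_{\nu,0}(\delta)$.*

**Proof.** The function $\tilde K_s$ is the reproducing kernel for the squared norm $\|g\|_2^2+\rho_s^2(g)$. The stated $b$ minimizes $b^{-d}\delta^2+b^{2s}L^2$. Call the minimum $N(\delta,L)$. The Cauchy inequality applied to $g(b\,\cdot)$ gives

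$$g(x)^2\le\tilde K_s(0)N(\delta,L),\qquad |g(x)-g(x')|^2\le2\big[\tilde K_s(0)-\tilde K_s((x-x')/b)\big]N(\delta,L).$$

Conversely, $N_g:=N(\|g\|_2,\rho_s(g))\le\|g\|_2^2+\rho_s^2(g)$. Hence $g=\tilde K_s$ satisfies $g(0)^2\ge\tilde K_s(0)N_g$, and $g=\tilde K_s-\tilde K_s(\cdot-x)$ satisfies

$$|g(0)-g(x)|^2\ge2[\tilde K_s(0)-\tilde K_s(x)]N_g.$$

The map $g\mapsto c_1g(c_2\,\cdot)$ multiplies $N_g$ by $c_1^2$ and can bring $(\|g\|_2,\rho_s(g))$ to $(\delta,L)$. Thus $\omega_{\nu,0}^2(\delta)=\tilde K_s(0)N(\delta,L)$, and both claims follow. □

In the next two lemmas $j$ is fixed. Almost surely $Z_j$ is smooth, $\int Z_j^2(x)(1+|x|)^{-d-1}dx<\infty$, and the spectrum of $Z_j$ lies in the support of $\hat\Psi_j$. In particular, the local energies of Section 3 are finite and continuous in $z,z'$.

Partition $\mathbf R^d$ into *cells* $\Delta$, which are cubes of side $R$, and put $\chi_\Delta=\sup_{z\in\Delta}\chi_z$. The rapid decay of $\hat\eta$ gives $\int\chi_\Delta^2\le CR^d$ and $\sum_\Delta\chi_\Delta^2\le C$.

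**Lemma 2** *Let $w$ be $\chi_z$ or $\chi_{z,z'}$, and let $f\in\mathcal F_\nu$, $\nu\in B$.*

*(i) For $g=Y_j$ or $g=Z_j$, we have $\|D^\alpha(wg)\|_\infty\le Ch^{-r-d/2}\|wg\|_2$.*

*(ii) $\rho_s(wf_j)\le(1+CM^{-3})L$.*

*(iii) For all cells $\Delta,\Delta'$ and all $u\ge0$,*

$$P\Big(\sup_{z\in\Delta,\,z'\in\Delta'}\|wZ_j\|_2>u+\theta/2\Big)\le e^{-u^2/2}.$$

**Proof.** The function $\hat w$ is supported in $|\xi|\le2/R$, and $\|\hat w\|_1\le C$. Thus $wg$ has spectrum in $|\xi|\le4/h$, and (i) follows from the Cauchy inequality.

If $|\xi'|\ge1/(Mh)$ and $|\xi-\xi'|\le2/R$, then $\big||\xi|^\beta-|\xi'|^\beta\big|\le CM^{-3}|\xi'|^\beta$. Let $\mathcal D$ be the Fourier multiplier $|\xi|^\beta$. Young's inequality gives

$$\|\mathcal D(wf_j)-w\mathcal Df_j\|_2\le CM^{-3}\|\mathcal Df_j\|_2.$$

Since $0\le w\le1$ and $\|\mathcal Df_j\|_2\le L$, we obtain (ii).

In (iii), $w$ is at most $\bar w=\chi_\Delta$ or $\bar w=1-(1-\chi_\Delta)(1-\chi_{\Delta'})$, respectively. The operator $g\mapsto\bar w(\Psi_j*g)$ has norm at most 1 on $L_2$, and

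$$E\|\bar wZ_j\|_2^2=\|\bar w\|_2^2\|\Psi_j\|_2^2\le CM^{4d}\le\theta^2/4.$$

The Gaussian concentration inequality for Lipschitz functions gives (iii). □

Put $\sigma=\varepsilon\sqrt\Lambda\,h^{-d/2}$. For fixed $x$ and $i<j$, let $\mathcal A_i$ be the event that $S(x,3H_i)$ is $i$-quiet and $S(x,5H_{i+1})$ is not $(i+1)$-quiet.

**Lemma 3** *(i) If $S(x,3H_i)$ is not $i$-quiet, then $\phi_i$ and all its derivatives vanish at $x$. If $S(x,5H_i)$ is $i$-quiet, the same holds for $1-\phi_i$.*

*(ii) We have $\pi_i\ge0$, and at most two of the events $\mathcal A_i$ occur.*

*(iii) $D^\alpha(\phi_0Y_j)(x)=0$ unless $\|\chi_xY_j\|_2\le\varepsilon u_0$, and in that case*

$$|D^\alpha(\phi_0Y_j)(x)|\le|D^\alpha(\chi_xY_j)(x)|+C\sum_{|\alpha'|<r}R^{|\alpha'|-r}|D^{\alpha'}(\chi_xY_j)(x)|\le C\sigma h^{-r}. \tag{14}$$

*Moreover,*

$$|D^\alpha(\pi_i\bar\mu_i)(x)|\le CI(\mathcal A_i)H_i^{-r}\sup_{S(x,H_i)}|\mu_i|\le CI(\mathcal A_i)\,\sigma H_i^{-r}. \tag{15}$$

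**Proof.** In the first case of (i), $S(x,H_i)$ is disjoint from $\Omega_i$. In the second it is contained in $\Omega_i$.

An $(i+1)$-quiet set is $i$-quiet. So if $\phi_{i+1}(x)>0$, then $S(x,6H_i)$ is $i$-quiet and $\phi_i(x)=1$. This gives $\pi_i\ge0$. If $\mathcal A_i$ occurs and $i'\ge i+2$, then $S(x,3H_{i'})\supset S(x,5H_{i+1})$ is not $i'$-quiet. This proves (ii).

Clearly $|D^\alpha\phi_i|\le CH_i^{-r}$. For (14), apply the Leibniz rule to the product of $\phi_0/\chi_x$ and $\chi_xY_j$ near $x$, and then use Lemma 2(i). By (i), $\pi_i$ and its derivatives vanish at $x$ outside $\mathcal A_i$. On $\mathcal A_i$, Lemma 2(i) gives $|Y_j|\le C\sigma$ on $S(x,2H_i)$. This proves (15). □

The next inequality ensures that a shift caused by a visible bump does no harm at an invisible bump of the opposite sign.

**Lemma 4** *If $pm>d$, $s>m$ and $0\le t\le1$, then*

$$\big(\lambda_m(1-t)+\bar\lambda t\big)^a+(2dt)^a\le2\max\{\bar\lambda^a,\ 2^{-1/2}\lambda_m^a\}.$$

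**Proof.** The left side is $x_1^a+x_2^a$, where $x_1=\lambda_m-2(pm-d)t$ and $x_2=2dt$. If $\lambda_m\le2\bar\lambda$, then $x_1+x_2\le\max\{\lambda_m,\bar\lambda+2d\}\le2\bar\lambda$, and concavity gives the claim.

Otherwise $p(2m-d)>4d$. Put $b=4a-1$. Since $s>m$,

$$\frac d{pm-d}<\frac{2m-d}{2m+d}<b<1.$$

Therefore $x_1+x_2/b\le\lambda_m$, and Hölder's inequality gives

$$x_1^a+x_2^a\le\lambda_m^a\big(1+b^{a/(1-a)}\big)^{1-a}.$$

Let $z=(1-b)/(3-b)\in(0,1/3)$. Then $a/(1-a)=(1+b)/(3-b)$ and $(1-a)(1-z)=1/2$. Using $\log b\le-2(1-b)/(1+b)$, we find

$$1+b^{a/(1-a)}\le1+e^{-2z}=2e^{-z}\cosh z\le2e^{-z+z^2/2}\le2^{1-z}.$$

Hence $x_1^a+x_2^a\le\sqrt2\,\lambda_m^a$. □

Write $\langle F\rangle_Q$ for the average of $F$ over $Q$, and $|D^mF|=\sum_{|\alpha|=m}|D^\alpha F|$. We use the Bramble–Hilbert lemma [see Dupont and Scott (1980)]. For $F\in C^m$ and a cube $Q$ of side $T$, it provides a polynomial $P$ of degree less than $m$ such that

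$$\langle|D^\alpha(F-P)|\rangle_Q\le CT^{m-r}\langle|D^mF|\rangle_Q,\qquad r\le m. \tag{16}$$

By equivalence of norms, every polynomial of degree less than $m$ also satisfies $\sup_Q|D^\alpha P|\le CT^{-r}\langle|P|\rangle_Q$.

**Lemma 5** *Let a cube $Q$ be divided into $N=2^{kd}$ equal cubes of a fixed side. For each such cube $U$,*

$$\langle|F|\rangle_U^p\le C\langle|F|^p\rangle_Q+C(k+1)^pN^{\max\{1,pm/d\}}\langle|D^mF|^p\rangle_Q.$$

**Proof.** Take the dyadic chain $Q=Q_0\supset\dots\supset Q_k=U$, with sides $T_i$ and polynomials $P_i$ from (16). By Hölder's inequality,

$$\langle|F-P_i|\rangle_{Q_i}\le Ce_i,\qquad e_i=T_i^{m-d/p}\|D^mF\|_{L_p(Q)}.$$

Hence $\sup_{Q_{i+1}}|P_{i+1}-P_i|\le Ce_i$ and $\sup_Q|P_0|\le C\langle|F|\rangle_Q+Ce_0$. Summation gives $\langle|F|\rangle_U\le C\langle|F|\rangle_Q+C(k+1)\max\{e_0,e_k\}$, which implies the claim. □

## 7 Proofs of the results

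### Proof of the upper bound in Theorem 1

Fix $q<s^*$. All bounds below are uniform in $\nu\in B_q$, $f\in\mathcal F_\nu$, $x$, $i$ and $j$. We drop the subscript $\nu$ from $\psi$ and $\omega$, and write $\|X\|_{(p)}=(E_f|X|^p)^{1/p}$. By (3), and because $h_\nu/h_0\le\varepsilon^c$,

$$\psi_\alpha\asymp h_\nu^{s-r}\asymp\varepsilon\sqrt\Lambda\,h_\nu^{-r-d/2},\qquad \varepsilon^{1-o(1)}h_0^{-r-d/2}=o(\psi_\alpha). \tag{17}$$

If $g\in\mathcal F_\nu$ and $\hat g$ vanishes for $|\xi|<1/H$, then the Plancherel identity and (2) give

$$\|g\|_2\le LH^\beta,\qquad \|D^\alpha g\|_\infty\le CH^{s-r}. \tag{18}$$

The sum of the $\Psi_j$ telescopes, so

$$f_\varepsilon^*-f=\frac\varepsilon J\sum_{j=1-J}^0K_j*dW+\frac1J\sum_{j=n-J+1}^n(K_j*f-f)+\frac1J\sum_{j=1}^n(f_j^*-f_j). \tag{19}$$

Apply $D^\alpha$ at $x$ and use Minkowski's inequality. The first term contributes $O(\varepsilon h_0^{-r-d/2})$ and the second $O((Mh_n)^{s-r})$. Both are $o(\psi_\alpha)$. In the third term,

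$$f_j^*-f_j=\varepsilon Z_j+\Gamma_j,\qquad \Gamma_j=-\phi_0Y_j+\sum_{i<j}\pi_i\bar\mu_i. \tag{20}$$

Here $\|\varepsilon D^\alpha Z_j(x)\|_{(p)}\le C\varepsilon h^{-r-d/2}$, and Lemma 3 gives the deterministic bound $|D^\alpha\Gamma_j(x)|\le C\sigma h^{-r}$. We divide the bands into three groups.

*Coarse bands: $h_j>h_\nu$.* The last two bounds sum geometrically to $O(\psi_\alpha)$. After division by $J$, these bands contribute $o(\psi_\alpha)$.

*Fine bands: $h_j<2^{-\sqrt J}h_\nu/M$.* By (18), the sum of $|D^\alpha f_j(x)|$ over these bands is $o(\psi_\alpha)$. It remains to bound $D^\alpha f_j^*(x)$.

Again by (18), $\|f_j\|_2=o(\varepsilon\sqrt\Lambda)$. The ball $S(x,5H_i)$ meets at most $Ce^{dt_i}$ cells, and all thresholds are $O(\sqrt\Lambda)$. Lemma 2(iii) therefore gives

$$p_i:=P_f\big(S(x,5H_i)\text{ is not $i$-quiet}\big)\le\varepsilon^{-o(1)}\big(e^{dt_i-u_i^2/2}+e^{2dt_i-v^2/2}\big).$$

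Suppose that $i=0$ or $pm>d$. By (6), the first exponent equals $-pdt_j/2-pm(t_j-t_i)$. The second is no larger: both are affine in $t_i$, and the comparison at $t_i=0$ and $t_i=t_j$ reads $v^2\ge\lambda_mt_j$ and $v^2\ge(p+4)dt_j$. Thus in these cases

$$p_i^{1/p}\le\varepsilon^{-o(1)}(h/h_0)^{d/2}(2^ih/h_0)^m. \tag{21}$$

The terms $\pi_i\bar\mu_i$ are present only if $pm>d$. Since $P_f(\mathcal A_i)\le p_{i+1}$, $2^ih\le h_0$ and $r\le m$, (15) and (21) yield

$$\|D^\alpha(\pi_i\bar\mu_i)(x)\|_{(p)}\le\varepsilon^{1-o(1)}h_0^{-r-d/2}.$$

The variable $D^\alpha((1-\phi_0)Y_j)(x)$ vanishes outside an event of probability $p_0$. By the Leibniz rule, its norm of any fixed order is $O(\sigma h^{-r})$. Apply Hölder's inequality with an arbitrarily large fixed order, and use (21) and $h/h_0\ge\varepsilon^C$. This gives the same bound $\varepsilon^{1-o(1)}h_0^{-r-d/2}$.

There are $O(\Lambda^2)$ pairs $(i,j)$. By (17), the fine bands contribute $o(\psi_\alpha)$.

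*Critical bands: $2^{-\sqrt J}h_\nu/M\le h_j\le h_\nu$.* There are at most $J+\sqrt J+1$ such bands. Hence (12) will follow if each of them satisfies

$$\|D^\alpha(f_j^*-f_j)(x)\|_{(p)}\le(\Pi_r(s)+o(1))\psi_\alpha. \tag{22}$$

**Proof of (22).** In a critical band,

$$h\ge h_\nu/M^2,\qquad R\ge M^2h_\nu,\qquad t_j=\ell(1+o(1)),\qquad a_j=a+o(1).$$

The term $\varepsilon Z_j$ in (20) thus contributes $O(M^C\Lambda^{-1/2}\psi_\alpha)=o(\psi_\alpha)$.

Call a point $z$ *clean* if $\|\chi_zZ_j\|_2\le\theta$. Call a cell $\Delta$ *active* if it contains $x$ or if $\|\chi_\Delta f_j\|_2>\varepsilon$. By (18), the number of active cells is at most $1+C\varepsilon^{-2}\|f_j\|_2^2\le CM^{2\beta}\Lambda$. Let $\mathcal G$ be the event that all points of active cells are clean and that

$$\|\chi_zZ_j\|_2\le\sqrt{2dt_i}+\theta\qquad\text{for all }i\le j,\ z\in S(x,2H_i).$$

By Lemma 2(iii), $P(\mathcal G^c)\le CM^{2\beta}\Lambda e^{-\theta^2/8}$. Since always $|D^\alpha\Gamma_j(x)|\le M^C\psi_\alpha$, the event $\mathcal G^c$ contributes $o(\psi_\alpha)$.

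We now bound $D^\alpha\Gamma_j(x)$ on $\mathcal G$. The point $x$ is clean. Every $i$-visible point $z\in S(x,2H_i)$ is also clean, because $\|\chi_zf_j\|_2>\varepsilon\theta$ makes its cell active.

Let $z,z'$ be clean, let $w$ be $\chi_z$ or $\chi_{z,z'}$, and suppose that $\|wY_j\|_2\le\varepsilon u$ with $u=O(\sqrt\Lambda)$. Since $w\le\chi_z+\chi_{z'}$, we have $\|wZ_j\|_2\le2\theta$. By Lemma 2(i) and (ii), the function $g=wf_j/(1+CM^{-3})$ satisfies

$$g\in\mathcal F_\nu,\qquad \|g\|_2\le\varepsilon(u+2\theta),\qquad \|D^\alpha(wY_j-g)\|_\infty=o(\psi_\alpha). \tag{23}$$

The modulus is subadditive and $\omega_\alpha(\varepsilon\theta)=o(\psi_\alpha)$. Consequently

$$\|D^\alpha(wY_j)\|_\infty\le\omega_\alpha(\varepsilon u)+o(\psi_\alpha). \tag{24}$$

Now (14) and $R\ge M^2h_\nu$ give

$$|D^\alpha(\phi_0Y_j)(x)|\le\omega_\alpha(\varepsilon u_0)+o(\psi_\alpha)=\big((\lambda_m/\lambda_r)^{(s-r)/(2s+d)}+o(1)\big)\psi_\alpha.$$

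On $\mathcal A_i$, (24) shows that $|\mu_i|\le C\psi_0$ on $S(x,H_i)$. By (15), the terms $\pi_i\bar\mu_i$ contribute $o(\psi_\alpha)$ whenever $r\ge1$. This proves (22) for $r\ge1$, and also for $r=0$ if $pm\le d$. It proves as well the assertion preceding Theorem 2.

It remains to consider $r=0$ and $pm>d$. Put

$$A=\Pi_0(s)\psi_0,\qquad W_i=\omega_0(\varepsilon u_i),\qquad A'=\max\{W_j,2^{-1/2}W_0\},$$

and write $\lesssim$ for an inequality that holds up to an additive term $o(\psi_0)$. By (6), (7) and (11),

$$A'\le\max\{W_j,\tau_sW_0\}\lesssim A,\qquad \gamma_iW_i=(W_i-A')_++o(\psi_0).$$

We have

$$\Gamma_j(x)=\sum_{i<j}\pi_i(x)\big(\bar\mu_i(x)-Y_j(x)\big)-\phi_j(x)Y_j(x),$$

where the weights are nonnegative and sum to $\phi_0(x)\le1$. If $\phi_j(x)>0$, then $|Y_j(x)|\lesssim W_j\lesssim A$ by Lemma 3(i) and (24). It therefore suffices to show that

$$|\mu_i(x')-Y_j(x)|\lesssim A\quad\text{if $S(x,3H_i)$ is $i$-quiet and }|x'-x|<H_i. \tag{25}$$

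Write $V=V_i(x')$. By (24), $\sup|V|\lesssim W_i$.

Suppose first that $x$ is not $i$-visible. Then (24) gives

$$|\mu_i(x')|+|Y_j(x)|\lesssim(W_i-A')_++\omega_0\big(\varepsilon\sqrt{2dt_i}\big)\le A'.$$

The last step uses Lemma 4 with $t=t_i/t_j$ if $W_i>A'$, and $2dt_i\le\bar\lambda t_j$ otherwise. So (25) holds.

Suppose now that $x$ is $i$-visible, so that $Y_j(x)\in V$. We claim that $\sup V-\inf V\lesssim2A$. Every element of $V$ is at distance $\lesssim W_0\lesssim\sqrt2A$ from 0. Consider two $i$-visible points $z,z'\in S(x',H_i)$.

If $|z-z'|\le R/M$, then $\chi_z(z')=1-O(1/M)$. Lemma 1 and (23) with $w=\chi_z$ give

$$|Y_j(z)-Y_j(z')|\lesssim2\tau_sW_0\lesssim2A.$$

If $|z-z'|>R/M\ge Mh_\nu$, use $w=\chi_{z,z'}$ and $u=v$. In Lemma 1 we then have $b\asymp h_\nu$, so $k_s((z-z')/b)=o(1)$. Hence

$$|Y_j(z)-Y_j(z')|\lesssim\sqrt2\,\omega_0(\varepsilon v)=\sqrt2\max\{W_0,2^aW_j\}\le2A'.$$

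This proves the claim.

By symmetry, assume that the midrange $\mu$ of $V$ is nonnegative. Then $\sup|V|=\sup V$ and $\mu_i(x')=\min\{\mu,\gamma_i\sup V\}$. It follows that

$$\mu_i(x')-Y_j(x)\le\mu-\inf V\lesssim A,$$

$$Y_j(x)-\mu_i(x')\le\max\{\sup V-\mu,\ (1-\gamma_i)\sup V\}\lesssim A.$$

This proves (25), and hence (22) and (12). □

### Proof of the lower bound in Theorem 1

The first part combines the change of measure of Lepski (1990) and Brown and Low (1996) with polynomial approximation. The second part uses many disjoint bumps, as in Korostelev (1993), and truncated likelihood ratios, as in Ingster and Suslina (2003).

Fix $\nu\in B$ and rescale the estimator to $F(y)=h_\nu^{-s}f_\varepsilon(h_\nu y)$. The zero function belongs to every class of the scale. Rate adaptivity for smoothness arbitrarily close to $s^*$ therefore gives

$$\sup_x\big(E_0|D^\alpha f_\varepsilon(x)|^p\big)^{1/p}\le\varepsilon^{1-o(1)}h_0^{-r-d/2}.$$

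Since $h_0/h_\nu=e^{\ell+o(\ell)}$, this means that

$$\sup_yE_0|D^\alpha F(y)|^p\le e^{-\lambda_r\ell/2+o(\ell)}. \tag{26}$$

We use (26) only for $r=0$ and $r=m$.

For $G\in C_c^\infty(\mathbf R^d)$ with $\rho_s(G)\le L$, put $g=h_\nu^sG(\cdot/h_\nu)$. Then $g\in\mathcal F_\nu$. Under $P_g$, the variable $\log(dP_g/dP_0)$ is normal with mean $\ell\|G\|_2^2/2$ and variance $\ell\|G\|_2^2$. Thus

$$P_g\big(dP_g/dP_0>e^{\kappa\ell}\big)\to0\qquad\text{if }\kappa>\|G\|_2^2/2. \tag{27}$$

Since $C_c^\infty$ is dense in the Sobolev space, such functions $G$ with $\|G\|_2<\delta$ approach the suprema in (2) and in Lemma 1.

**Lemma 6** *Assume only that $0<s<s^*$, that (26) holds for $r=m$, and that $\|G\|_2^2<\lambda_m$. Suppose that $\sup_yE_g|F(y)|$ is bounded along a sequence $\varepsilon\to0$. Then along this sequence, for all fixed cubes $U,U'$ and $1\le r\le m$,*

$$\langle|D^\alpha F|\rangle_U\to0,\qquad \langle F\rangle_U-\langle F\rangle_{U'}\to0\qquad\text{in $P_g$-probability.}$$

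**Proof.** Let $Q\supset U$ be a fixed cube of side $T$, and let $\delta>0$. The Jensen and Markov inequalities give

$$P_0(\langle|D^mF|\rangle_Q>\delta)\le e^{-\lambda_m\ell/2+o(\ell)}.$$

By (27) with $\kappa<\lambda_m/2$, it follows that $\langle|D^mF|\rangle_Q\to0$ in $P_g$-probability. Now (16) and the polynomial inequality following it yield

$$\langle|D^\alpha F|\rangle_U\le CT^{-r}\langle|F|\rangle_Q+o_{P_g}(1).$$

Neither $C$ nor the bound on $E_g\langle|F|\rangle_Q$ depends on $T$. Since $T$ is arbitrary, the first claim follows. The second follows from the first by the Poincaré inequality on a cube containing $U\cup U'$. □

Rate adaptivity for $\alpha=0$ supplies the boundedness required in the lemma. Let $\|G\|_2^2<\lambda_m$. For $r\ge1$ we obtain

$$\liminf\sup_yE_g|D^\alpha(F-G)(y)|\ge\liminf E_g|\langle D^\alpha(F-G)\rangle_U|\ge|\langle D^\alpha G\rangle_U|.$$

Shrink $U$ to the origin and optimize over $G$. The right side approaches $\omega_{\nu,\alpha}(\sqrt{\lambda_m})$. Since $p\ge1$, (3) gives (13) for $r\ge1$.

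In the same way,

$$2\liminf\sup_yE_g|F(y)-G(y)|\ge\liminf E_g|\langle F-G\rangle_U-\langle F-G\rangle_{U'}|\ge|\langle G\rangle_U-\langle G\rangle_{U'}|.$$

Shrink $U$ and $U'$ to points and use Lemma 1. This gives

$$\liminf h_\nu^{-s}\sup_x\sup_{f\in\mathcal F_\nu}E_f|f_\varepsilon(x)-f(x)|\ge\tau_s\,\omega_{\nu,0}\big(\sqrt{\lambda_m}\big), \tag{28}$$

which accounts for the second term in (11).

For the first term, let $\|G\|_2^2/2<\kappa<\bar\lambda/2$ and $T=e^{\kappa\ell}$. Let $U_0$ be a cube centred at the origin that contains the support of $G$. Choose $N=2^{kd}$ with

$$N\le\min\{T,e^{d\ell}\}<2^dN,$$

and form a cube $Q$ from $N$ translates $U_0+y_i$. For fixed $\delta>0$, let $\mathcal E$ be the event $\max_i\langle|F|\rangle_{U_0+y_i}>\delta$. By Lemma 5 and (26),

$$P_0(\mathcal E)\le e^{o(\ell)}\big(e^{-pd\ell/2}+N^{\max\{1,pm/d\}}e^{-\lambda_m\ell/2}\big).$$

Recall that $\lambda_m-2(pm-d)_+=\bar\lambda\le(p+2)d$. Hence

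$$\frac TNP_0(\mathcal E)\le e^{o(\ell)}\big(e^{-pd\ell/2}+e^{(\kappa-\bar\lambda/2)\ell}\big)\le e^{-c\ell}. \tag{29}$$

Let $g_i=g(\cdot-h_\nu y_i)$ and $X_i=dP_{g_i}/dP_0$. Under $P_0$ the $X_i$ are independent with mean 1. Put

$$X=T^{-1}\sum_iX_iI(X_i\le T).$$

The summands lie in $[0,1]$, so $E_0e^X\le\exp\{(e-1)N/T\}\le C$. Therefore $E_0[XI(\mathcal E)]\le\ell^2P_0(\mathcal E)+Ce^{-\ell^2/2}$. By (27) and (29),

$$\frac1N\sum_iP_{g_i}(\mathcal E)\le o(1)+\frac TNE_0[XI(\mathcal E)]\to0.$$

So $P_{g_i}(\mathcal E)\to0$ for some $i=i(\varepsilon)$. For this $i$ and any fixed cube $U\subset U_0$,

$$\liminf\sup_yE_{g_i}|F(y)-G(y-y_i)|\ge|\langle G\rangle_U|-\delta|U_0|/|U|.$$

Let $\delta\to0$, shrink $U$ to the origin and optimize over $G$. The right side approaches $\omega_{\nu,0}(\sqrt{\bar\lambda})$. Since $\bar\lambda/\lambda_0=1+\min\{2m/d,2/p\}$, this gives the first term in (11). □

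### Proof of Theorem 2

By hypothesis we can choose $G$ with $\rho_s(G)\le L$ and $\|G\|_2^2<\lambda_m$, a cube $U$ and $c>0$ such that

$$|\langle G\rangle_U|\ge c+\limsup\sup_yE_g|F(y)-G(y)|.$$

Let $U'$ be a fixed cube in $\{|y|\ge T\}$. By Lemma 6,

$$\liminf\big(E_g|\langle F\rangle_{U'}|+E_g|\langle F-G\rangle_U|\big)\ge|\langle G\rangle_U|.$$

Hence $\liminf E_g|\langle F\rangle_{U'}|\ge c$. In view of (3), the claim holds with $g_\varepsilon=g$. □

### Proof of Theorem 3

Suppose that the quantity in the theorem is at most $C_0$ along a sequence $\varepsilon\to0$. Take any integer $m>s$ and set $s^*=m$. Then $\varepsilon h_0^{-m-d/2}=1$, so the hypothesis gives (26) for $r=m$.

The derivation of (28) used only Lemmas 1 and 6, and it applies along our sequence. Since now $\lambda_m\ell=2p(m-s)\Lambda/\beta$, we obtain

$$C_0\ge\tau_s\,\omega_{\nu,0}\big(\sqrt{2p(m-s)/\beta}\big).$$

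This fails for large $m$. □

### Proof of Theorem 4

We first recall the construction behind the phenomenon described by Peetre (1975). For every $m\ge0$ there are functions $\zeta\in C_c^\infty(0,1)$ for which

$$\sum_{k=0}^m\int_0^1|(\zeta-1)^{(k)}|^p$$

is arbitrarily small. This is clear for $m=0$.

Given such a $\zeta$ for $m$, approximate $\zeta^{(m)}$ uniformly by a smoothed step function $w\in C_c^\infty(0,1)$. A step spread over length $t$ contributes $O(t^{1-p})$ to $\int|w'|^p$, so this integral can be made arbitrarily small. The moments of $w$ of order less than $m$ are close to those of $\zeta^{(m)}$, which vanish. Remove them by subtracting a small combination of $m$ fixed test functions. The $m$-fold primitive of the result belongs to $C_c^\infty(0,1)$, is close to $\zeta$ in $C^m$, and serves for $m+1$.

It follows that $\Theta(y)=\prod_k\zeta(y_k)$ can be chosen with $\int_{[0,1]^d}|D^\alpha(\Theta-1)|^p$ arbitrarily small for all $|\alpha|\le m$.

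Put $\bar f=K*dY_\varepsilon$ and $e=f-\bar f$. Since $s_*>m$, the Cauchy inequality in the Fourier domain shows that $D^\alpha e(x)$, $|\alpha|\le m$, is bounded and uniformly continuous in mean square, uniformly over the classes. Let $T_\alpha(z)$ be $T_\alpha$ applied to the observations shifted by $z$. The variables $S_\alpha(z)=T_\alpha(z)-D^\alpha\bar f(z)$ then have uniformly bounded $p$th moments.

Tile $\mathbf R^d$ by cubes $z+[0,b)^d$, with the lattice of corners shifted uniformly at random. On each cube define

$$\tilde f(x)=\bar f(x)+P_z(x)\,\Theta\Big(\frac{x-z}b\Big),\qquad P_z(x)=\sum_{|\alpha|\le m}S_\alpha(z)\frac{(x-z)^\alpha}{\alpha!}.$$

This function is smooth, and $D^\alpha(\tilde f-f)(x)$ equals

$$\big[T_\alpha(z)-D^\alpha f(z)\big]+\big[D^\alpha e(z)-D^\alpha e(x)\big]+\big[D^\alpha P_z(x)-S_\alpha(z)\big]+D^\alpha\Big[P_z\cdot\Big(\Theta\Big(\frac{\cdot-z}b\Big)-1\Big)\Big](x).$$

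The first term has $p$th moment at most $e_{\nu,\alpha}$. The $p$th moments of the next two are uniformly small if $b$ is small. For fixed $x$, the variable $(x-z)/b$ is uniform on the unit cube and independent of the observations. Once $b$ is fixed, the choice of $\zeta$ therefore makes the $p$th moment of the last term uniformly small. Subadditivity of $t\mapsto t^p$ completes the proof. □
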